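# Approximating Stochastic Shortest Paths with Bounded Surprises by a Constant Number of Deterministic Searches

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for Markov decision processes often make the actions deterministic and call a classical search. The usual ways of doing so misjudge the optimal cost by a constant factor on very simple problems. We show that a different determinization is an approximation scheme. Consider a stochastic shortest-path problem with action costs at least 1 and at most $b$ transitions per state, in which the optimal costs of any two outcomes of an action differ by at most $D$. Our algorithm estimates the optimal cost of any given state within a factor $1\pm\epsilon$, with probability $1-\delta$, by solving $K$ deterministic shortest-path problems on a graph $B$ times as large as the model. Both $K$ and $B$ are polynomial in $D$, $1/\epsilon$ and $\log(b/\delta)$. They have no further dependence on the number of states, the horizon or the probabilities. If costs are at most $D$, and each outcome of an action can be turned into any other at expected cost at most $D$, then a number of value iteration sweeps logarithmic in the number of states yields a near-optimal policy. For compactly represented problems with costs in $[1,D]$ and polynomially bounded $D$, approximating the optimal cost is PSPACE-complete, like classical planning, although computing it exactly is EXPTIME-hard.

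## 1 Introduction

Deterministic planning asks for a path, while planning with uncertainty and feedback asks for a policy. Much work has gone into solving the second problem with tools made for the first. Bonet and Geffner [2003] found that little was lost on their benchmarks by ignoring implausible outcomes and replanning. Even acting greedily on $h_{min}$, the cost obtained by letting the agent choose the outcomes, worked well. They left the quality of such approximations as a question for further research. The success of FF-Replan [Yoon *et al.*, 2007], and the problems built to defeat it [Little and Thiébaux, 2007], raised the question in general form: when is deterministic search enough?

The familiar determinizations fail even when every surprise is harmless. Take a chain of $L$ stages with two unit-cost actions per stage. Each action advances one stage with probability $3/4$, and otherwise advances through a detour of cost 1. The optimal cost is $5L/4$. Both $h_{min}$ and the most-likely-outcome model give $L$. Sampling the outcomes of all actions independently and planning in hindsight gives $17L/16$ on average, because the planner picks the action that happened to be lucky.

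This paper shows that deterministic search is nevertheless enough to approximate the optimal cost whenever the effect of a single surprise on that cost is bounded. There are three results.

The first is an algorithm, DRAW-and-SEARCH. In each round it draws one 'normal' transition at every node, puts a surcharge on the others, and computes shortest paths. The distances determine how the next round is drawn. We prove that their average approximates the optimal cost after a number of rounds that does not grow with the size or the horizon of the problem. The model may have cycles, and surprises need not be rare.

The second result turns these distances into a near-optimal greedy policy when action costs are bounded and surprises can be repaired at bounded cost. The third concerns compact representations: with polynomially bounded costs and surprises, approximate probabilistic planning has the complexity of classical planning.

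## 2 Preliminaries

### 2.1 Model

We consider stochastic shortest-path problems with:

- **M1.** a finite set $S$ of fully observable states, an initial state $s_0$, and goals $G\subseteq S$ at which execution stops;
- **M2.** actions $A(s)$ and transition probabilities $P_a(s'|s)$ for $s\notin G$;
- **M3.** action costs $c(a,s)\ge 1$;
- **M4.** a path of positive probability from every state to a goal.

Positive costs can always be scaled to meet M3. Let $F(a,s)$ be the set of possible outcomes of $a$ in $s$. A *transition* of $s$ is a pair $(a,s')$ with $s'\in F(a,s)$. Every state has at most $b$ transitions, where $b\ge2$.

### 2.2 Dynamic Programming

Value functions are zero on goals. The optimal expected cost is $V^*$, and the Bellman operator is

$$(TV)(s)=\min_{a\in A(s)}\Big\{c(a,s)+\sum_{s'}P_a(s'|s)V(s')\Big\}.$$

A *greedy policy* for $V$ selects a minimizing action. We call $V$ *monotonic* if $V\le TV$ and *admissible* if $V\le V^*$. We use three standard facts, from [Bertsekas and Tsitsiklis, 1991], [Hoeffding, 1963] and [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2] respectively.

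**Theorem 1**

*a) $V^*$ is the unique solution of $V=TV$. Some stationary policy $\pi^*$ attains it and reaches a goal with probability 1. Monotonic functions are admissible.*

*b) If $X$ has mean zero and lies in an interval of length $R$, then $\mathbb E\,e^{\lambda X}\le e^{\lambda^2R^2/8}$ for all real $\lambda$. A sum of $n$ martingale differences, each conditionally confined to such an interval, is at least $u>0$ with probability at most $e^{-2u^2/(nR^2)}$.*

*c) Let $\pi_1$ be uniform on at most $b$ actions, let $\eta>0$, and let $\pi_{k+1}(a)\propto\pi_k(a)e^{-\eta\ell_k(a)}$ for arbitrary losses $\ell_k(a)\in[0,B]$. Then, for every action $a$,*

$$\sum_{k=1}^K\sum_{a'}\pi_k(a')\ell_k(a')\le\sum_{k=1}^K\ell_k(a)+\frac{\ln b}{\eta}+\frac{\eta KB^2}{8}.$$

### 2.3 Surprises

The *spread* of a model is the largest difference $V^*(s')-V^*(s'')$ between two outcomes $s',s''\in F(a,s)$ of the same action. The chain in the introduction has spread 1, and deterministic problems have spread 0. The spread limits what one random event can do. It does not limit the cost of a wrong decision.

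For $D\ge0$, the *relaxed model* lets the agent, after seeing the outcome of an action, pay $D$ to replace it by another possible outcome. This is again a stochastic shortest-path problem. Its Bellman operator is

$$(T_DV)(s)=\min_{a\in A(s)}\Big\{c(a,s)+\sum_{s'}P_a(s'|s)\,\tilde V(s')\Big\},\qquad \tilde V(s')=\min\Big\{V(s'),\ D+\min_{s''\in F(a,s)}V(s'')\Big\}.\tag{1}$$

For fixed $a$ and $s$, the numbers $\tilde V(s')$ lie in an interval of length $D$.

Let $h_D$ be the optimal cost in the relaxed model. Then $h_0=h_{min}$ and $h_D\le V^*$. If the spread is at most $D$, then $T_DV^*=V^*$, and so $h_D=V^*$.

## 3 Draw-and-Search

Fix $D\ge1$ and $\epsilon,\delta\in(0,1/2]$, and put

$$\theta=\frac{4\epsilon}{D^2},\qquad B=\Big\lceil D+\frac1\theta\ln\frac{bD^2}{\epsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{2B^2}{\epsilon^2}\ln\frac b\delta\Big\rceil,\qquad \eta=\frac{2\epsilon}{B^2}.$$

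Note that $B\ge2$ and $\theta B\ge1$.

The *search graph* has a node $x=(s,t)$ for every state $s$ and clock value $t$ modulo $B$. Each transition $e=(a,s')$ of $s$ gives an edge from $x$ to $x_e=(s',t+1)$. Parallel edges are kept, and goal nodes have no outgoing edges. Functions on states are extended to nodes by ignoring the clock.

> **Algorithm 1: DRAW-and-SEARCH**
>
> Start with $\pi_1(\cdot|x)$ uniform at every non-goal node $x=(s,t)$.
>
> For $k=1,\dots,K$:
>
> 1. **Draw.** Independently at each such node, draw $a\sim\pi_k(\cdot|x)$ and $s'\sim P_a(\cdot|s)$. Call $e_k(x)=(a,s')$ the *normal* edge.
> 2. **Search.** Give each edge $e=(a,s')$ the weight $w_k(x,e)=c(a,s)$ if it is normal, and $c(a,s)+B$ otherwise. Compute the distances $V_k$ to the goal nodes.
> 3. **Revise.** At each non-goal node, set
> $$q_k(x,e)=c(a,s)+V_k(x_e),\qquad m_k(x)=\min_e q_k(x,e),$$
> $$r_k(x,e)=\min\{q_k(x,e)-m_k(x),\,B\},\qquad \ell_k(x,a)=\sum_{s'}P_a(s'|s)\,r_k(x,(a,s')),$$
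> $$\pi_{k+1}(a|x)\propto\pi_k(a|x)\,e^{-\eta\ell_k(x,a)}.$$
>
> Return $\bar V=\frac1K\sum_kV_k$.

All distances are finite by M4. A round consists of one backward run of Dijkstra's algorithm and a local computation at each node.

The surcharge has two roles. Since it is finite, a bad draw costs at most $B$ however far away the goal is, so the revisions learn at a rate independent of the horizon. Since it is large, the search cannot profit much from hunting for lucky draws.

**Theorem 2 (Accuracy)** *For every model M1–M4 and every node $x=(s,t)$, with probability at least $1-\delta$,*

$$(1-\epsilon)\,h_D(s)\le\bar V(x)\le(1+\epsilon)\,V^*(s).$$

*In particular, if the spread is at most $D$, then $\bar V(x)$ is within a factor $1\pm\epsilon$ of $V^*(s)$ with that probability. The number of searches is*

$$K=O\big(D^4\epsilon^{-4}\log^2(bD/\epsilon)\log(b/\delta)\big).$$

The bound on the spread is only a sufficient condition. It is enough that the right to buy outcomes at price $D$ be worth little from $s$.

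The proof takes three lemmas. The first explains the clock. In a cyclic graph, the distances at the successors of $x$ depend on the draw at $x$. The clock pushes this dependence above the level at which $r_k$ is truncated.

**Lemma 1 (Independence)** *At a non-goal node $x$, the numbers $m_k(x)$ and $r_k(x,e)$ are determined by the round-$k$ draws at nodes other than $x$. Moreover,*

$$V_k(x)=m_k(x)+r_k(x,e_k(x)).\tag{2}$$

*Proof.* Drop $k$ and $x$ from $q$ and $m$. The shortest-path equation reads $V_k(x)=\min\{q(e_k(x)),\,B+m\}$, which is (2).

Define $q'(e)$ like $q(e)$, but with distances in the graph from which $x$ has been deleted. Then $q\le q'$, and $q'$ does not depend on the draw at $x$.

If $q(e)<q'(e)$, a shortest path from $x_e$ passes through $x$. Its initial part, together with $e$, is a closed walk. Every closed walk has at least $B$ edges, each of cost at least 1. Hence $q(e)\ge B+V_k(x)\ge B+m$.

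It follows that $m=\min_eq'(e)$, and that $\min\{q(e),m+B\}=\min\{q'(e),m+B\}$ for every $e$. ∎

**Lemma 2 (Upper bound)** *For any distribution $\nu$ on nodes fixed in advance, with probability at least $1-\delta/2$,*

$$\sum_x\nu(x)\bar V(x)\le(1+\epsilon)\sum_x\nu(x)V^*(x).$$

*Proof.* For a non-goal node $x$, define

$$\xi_k(x)=r_k(x,e_k(x))-\sum_a\pi_k(a|x)\,\ell_k(x,a),\qquad\bar\xi(x)=\frac1K\sum_k\xi_k(x).$$

Condition on the earlier rounds and on the round-$k$ draws at the other nodes. By Lemma 1, $\xi_k(x)$ then has mean zero and lies in an interval of length $B$. Applying Theorem 1b round by round gives

$$\mathbb E\,e^{\lambda\bar\xi(x)}\le e^{\lambda^2B^2/(8K)}.$$

By convexity of the exponential, the same bound holds for any fixed convex combination $Z$ of the variables $\bar\xi(x)$. Markov's inequality with $\lambda=2K\epsilon/B^2$ yields

$$\Pr[Z>\epsilon/2]\le e^{-K\epsilon^2/(2B^2)}\le\delta/2.\tag{3}$$

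With our parameters, each of the last two terms in Theorem 1c is at most $K\epsilon/4$. Average (2) over the rounds, apply Theorem 1c at $x=(s,t)$, and use $m_k+r_k\le q_k$. For every $a\in A(s)$ we obtain

$$\bar V(s,t)\le c(a,s)+\sum_{s'}P_a(s'|s)\,\bar V(s',t+1)+\frac\epsilon2+\bar\xi(s,t).\tag{4}$$

Run $\pi^*$ from a node drawn from $\nu$, advancing the clock at every step. Let $\mu(x)$ be the expected number of visits to the non-goal node $x$. These numbers do not depend on the algorithm's draws, and $\sum_x\mu(x)\le\sum_x\nu(x)V^*(x)$ by M3. Summing (4) along the run gives

$$\sum_x\nu(x)\bar V(x)\le\sum_x\nu(x)V^*(x)+\sum_x\mu(x)\Big(\frac\epsilon2+\bar\xi(x)\Big).$$

If $\mu=0$ we are done. Otherwise apply (3) with weights proportional to $\mu$. ∎

The last lemma holds whatever the distributions $\pi_k$ are. We allow an enlarged goal set for use in Section 4.

**Lemma 3 (Luck)** *Let $G'\supseteq G$. Let $d(s)$ be the optimal cost of reaching $G'$ in the relaxed model, and let $V'_k(x)$ be the round-$k$ distance from $x=(s,t)$ to the nodes with states in $G'$. Conditionally on the earlier rounds,*

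$$\mathbb E\exp\big(\theta\,[d(s)-(1+\epsilon)V'_k(x)]\big)\le1.$$

*Proof.* The claim is trivial for $s\in G'$. Outside $G'$ we have $d=T_Dd$. For an edge $e=(a,s')$ leaving a node $x=(s,t)$ with $s\notin G'$, put

$$p(x,e)=\mathbb E\exp\big(\theta\,[d(s)-d(s')-(1+\epsilon)w_k(x,e)]\big).$$

We first show that $\sum_ep(x,e)\le1$, by separating the normal edge from the others.

Suppose that the action drawn at $x$ is $a$, and define $\tilde d$ as in (1). We have $\tilde d\le d$, $c(a,s)\ge1$, and $d(s)\le c(a,s)+\sum_{s''}P_a(s''|s)\tilde d(s'')$. So the bracket for the normal edge $(a,s')$ is at most

$$\sum_{s''}P_a(s''|s)\tilde d(s'')-\tilde d(s')-\epsilon.$$

By Theorem 1b, the expected contribution of the normal edge is at most

$$e^{\theta^2D^2/8-\theta\epsilon}=e^{-2\epsilon^2/D^2}\le1-\epsilon^2/D^2,$$

where the last step uses $\epsilon^2/D^2\le1/4$.

Every edge satisfies $d(s)\le c(a,s)+D+d(s')$, by (1). So the bracket for a surcharged edge is at most $D-B$, and these edges together contribute at most $be^{-\theta(B-D)}\le\epsilon^2/D^2$. This proves $\sum_ep(x,e)\le1$.

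Thus $p$ defines a random walk, which may die at any step. Consider the simple paths from $x$ that end on first entering $G'$. They are disjoint events for this walk, so their products of $p$-values sum to at most 1.

The edges of a simple path leave distinct nodes, so their weights are independent. The product of $p$-values along such a path therefore equals $\mathbb E\exp(\theta[d(s)-(1+\epsilon)w])$, where $w$ is its total weight. For every draw, one of these paths has weight $V'_k(x)$. The lemma follows. ∎

*Proof of Theorem 2.* Assume $s\notin G$, so that $h_D(s)\ge1$. By Lemma 2, the upper bound fails with probability at most $\delta/2$.

Apply Lemma 3 with $G'=G$ in successive rounds to get

$$\mathbb E\exp\big(\theta K[h_D(s)-(1+\epsilon)\bar V(x)]\big)\le1.$$

If $\bar V(x)<(1-\epsilon)h_D(s)$, the bracket exceeds $\epsilon^2$. This has probability at most $e^{-\theta K\epsilon^2}$, which is at most $\delta/2$ because $\theta K\epsilon^2\ge2\theta B^2\ln(b/\delta)\ge\ln(2/\delta)$. ∎

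With a logarithmic factor more rounds, the output can serve as the initial heuristic for FIND-and-REVISE or HDP [Bonet and Geffner, 2003].

**Corollary 1 (Admissibility)** *Run the algorithm with $\delta/(B|S|)$ in place of $\delta$. With probability at least $1-\delta$, the function*

$$h(s)=\frac1{(1+\epsilon)B}\sum_t\bar V(s,t)$$

*is monotonic and admissible, and $h\ge(1-2\epsilon)h_D$ at all states.*

*Proof.* By (3), the preceding proof and a union bound, all non-goal nodes satisfy $\bar\xi\le\epsilon/2$ and $\bar V\ge(1-\epsilon)h_D$. The second inequality gives the lower bound on $h$. For monotonicity, average (4) over $t$ and use $c+\epsilon\le(1+\epsilon)c$. ∎

## 4 Policies

Small relative errors in the values can still mislead a greedy policy at every step. To obtain a policy we use a stronger assumption. A model is *$D$-repairable* if, for any two outcomes $s',s''$ of an action, some policy leads from $s'$ to $s''$ or to a goal at expected cost at most $D$. The algorithm need not know these policies.

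In this section all costs lie in $[1,D]$. Put

$$\Lambda=\frac1\theta\ln\frac{2KB|S|^2}{\delta},\qquad H=\frac{\Lambda+2}{\epsilon},$$

and choose integers

$$C\ge\Lambda+2+2|S|(B+D),\qquad n\ge\max\{4(H+B+D)+2\Lambda,\ 2D^2\ln C\}.$$

The least choices give $n=O\big(D^2\epsilon^{-2}\log(bD|S|/(\epsilon\delta))\big)$.

After running DRAW-and-SEARCH, define on non-goal states

$$U_0(s)=\Lambda+2+(1+2\epsilon)\min_{k,t}V_k(s,t).$$

Every node has a path to a goal with fewer than $|S|$ edges, so $0\le U_0\le C$. Now perform $n$ sweeps of value iteration on the original model, keeping only decreases:

$$U_{j+1}=\min\{U_j,\,TU_j\}.\tag{5}$$

**Theorem 3 (Near-optimality)** *Let the model satisfy M1–M4, have costs in $[1,D]$, and be $D$-repairable. With probability at least $1-\delta$, a greedy policy for $U_n$ reaches a goal almost surely and has expected cost at most $(1+5\epsilon)V^*(s_0)$ from $s_0$.*

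The idea is that every long enough segment of a sampled plan can be matched by a real policy at almost the same cost.

Let $d(s,y)$ be the optimal relaxed cost of reaching $G\cup\{y\}$ from $s$. Let $\hat d(s,y)$ be the optimal relaxed cost of the same task when a run that has not arrived after $n$ steps is stopped and charged $C$.

**Lemma 4 (Waypoints)** *With probability at least $1-\delta/2$, for every non-goal state $s$ there is a state $y$ such that*

$$\hat d(s,y)+U_0(y)\le U_0(s)-1.\tag{6}$$

*If the model is $D$-repairable, this holds even when $\hat d$ is restricted to policies that never buy an outcome.*

*Proof.* Apply Lemma 3 with $G'=G\cup\{y\}$, then Markov's inequality, and take a union bound over the $KB|S|^2$ choices of round, node and $y$. With probability at least $1-\delta/2$, in every round, every path of weight $w$ from a node with state $s$ to a node with state $y$ satisfies

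$$d(s,y)\le(1+\epsilon)w+\Lambda.\tag{7}$$

Assume this event. Given $s$, choose $k,t$ attaining the minimum in $U_0(s)$. Follow a round-$k$ shortest path from $(s,t)$ until it reaches a goal or its weight $w$ reaches $H$. Let $y$ be the state at which it stops. Then $w\le H+B+D$, so (7) gives $d(s,y)\le n/2$.

If $y$ is a goal, (7) gives $d(s,y)\le U_0(s)-2$. Otherwise $\epsilon w\ge\Lambda+2$ and $U_0(y)\le U_0(s)-(1+2\epsilon)w$. In both cases,

$$d(s,y)+U_0(y)\le U_0(s)-2.\tag{8}$$

Now follow an optimal relaxed policy for $d(\cdot,y)$. The cost paid so far plus the current value of $d(\cdot,y)$ is a martingale. By (1), each increment is conditionally confined to an interval of length $D$. If the run has not arrived after $n$ steps, the martingale has risen by at least $n/2$. By Theorem 1b this has probability at most $e^{-n/(2D^2)}\le1/C$. Hence $\hat d(s,y)\le d(s,y)+1$, and (6) follows from (8).

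Finally, suppose that the model is $D$-repairable. Let $f$ be the optimal cost of reaching $G\cup\{y\}$ in the original model. Repairing and then continuing optimally shows that $f(s')\le D+f(s'')$ for any two outcomes of an action. So $f$ solves the relaxed Bellman equation, and $f=d(\cdot,y)$. The policy in the previous paragraph can then be taken to be an optimal policy for $f$. ∎

Induction on $j$ in (5) shows that, for any policy in the original model and any rule that stops it within $j$ steps,

$$U_j(s)\le\mathbb E\big[\text{cost paid}+U_0(\text{final state})\big].\tag{9}$$

The next lemma does not need repairability.

**Lemma 5 (Cost)** *With probability at least $1-\delta/2$, $U_n(s_0)\le(1+5\epsilon)V^*(s_0)$.*

*Proof.* Run $\pi^*$ from $s_0$ for $n$ steps or until a goal is reached. Let $g$ be the expected cost paid and $z$ the final state. Then $g+\mathbb E_zV^*(z)=V^*(s_0)$. By M3, $\Pr[z\notin G]\le V^*(s_0)/n\le V^*(s_0)/H$.

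Apply Lemma 2 to the distribution of $(z,0)$. When its conclusion holds, (9) gives

$$U_n(s_0)\le g+(1+2\epsilon)(1+\epsilon)\,\mathbb E_zV^*(z)+\epsilon V^*(s_0)\le(1+5\epsilon)V^*(s_0).\qquad∎$$

*Proof of Theorem 3.* Assume the conclusions of Lemmas 4 and 5. Use the policy from Lemma 4 in (9). Since $0\le U_0\le C$, inequality (6) gives $U_n(s)<U_0(s)$ at every non-goal state.

Every such value was therefore lowered in some sweep. Thus $U_n(s)=(TU_j)(s)$ for some $j<n$, and $U_j\ge U_n$ implies $U_n\ge TU_n$.

Sum this inequality along a run of the greedy policy. As $U_n\ge0$, the expected cost of any finite number of steps is at most $U_n(s_0)$, and so is the expected total cost. By M3 the run ends almost surely. Lemma 5 gives the stated bound. ∎

## 5 Complexity

For explicit models, the reduction lets stochastic problems inherit shortest-path algorithms. Fix $D$, $b$, $\epsilon$ and $\delta$, let costs be integers in $[1,D]$, and count real operations and random draws at unit cost. With bucket queues, DRAW-and-SEARCH takes $O(|S|)$ time and the policy of Theorem 3 takes $O(|S|\log|S|)$.

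The same holds for parallel algorithms. In a directed graph with $v$ nodes, $m$ edges and polynomially bounded non-negative integer weights, single-source distances can be found with high probability in $\tilde O(m)$ work and $v^{1/2+o(1)}$ depth [Cao and Fineman, 2023; Rozhoň *et al.*, 2023]. Both of our computations therefore take $\tilde O(|S|)$ work and $|S|^{1/2+o(1)}$ depth, whatever the horizon.

We turn to *compact* models. Here the states are the bit strings of a given length. Circuits test for goals and list the transitions of a state, with costs and probabilities written over a common denominator.

**Theorem 4 (Complexity)** *Consider compact models M1–M4 with costs in $[1,D]$ and spread at most $D$, where the integers $D$ and $1/\epsilon\ge2$ are given in unary.*

*a) A number between $V^*(s_0)$ and $(1+\epsilon)V^*(s_0)$ can be computed in deterministic polynomial space.*

*b) This task is PSPACE-hard.*

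*c) Computing $V^*(s_0)$ exactly is EXPTIME-hard, even for $D=1$. Without the bound on the spread, approximation within any constant factor is also EXPTIME-hard.*

*Proof.* a) It suffices to achieve the factor $1+5\epsilon$. Take $\delta=1/2$ in Section 4. We can choose $n$ of polynomial size and $C$ with polynomially many bits.

Let $\Delta(s)$ be the distance from $s$ to $G$ in the complete directed graph on $S$ with edge lengths $\hat d(s,y)$. Let $\Delta_n$ be the result of applying the $n$ sweeps (5) to $\Delta$. Neither function is random. We claim that

$$h_D(s_0)\le\Delta_n(s_0)\le(1+5\epsilon)V^*(s_0).\tag{10}$$

Buying every outcome along a simple path shows that $h_D\le2D|S|\le C$. Hence $h_D(s)\le\hat d(s,y)+h_D(y)$ for all $s$ and $y$, and so $h_D\le\Delta$. The sweeps preserve this inequality, since $Th_D\ge T_Dh_D=h_D$.

For the upper bound, the conclusions of Lemmas 4 and 5 hold together for some run of DRAW-and-SEARCH. Iterating (6) leads to a goal, because $U_0$ drops by at least 1 each time, and shows that $\Delta\le U_0$. The sweeps are monotone, so $\Delta_n(s_0)\le U_n(s_0)$. This proves (10), and $h_D=V^*$ by the bound on the spread.

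It remains to compute $\Delta_n(s_0)$. Each $\hat d(s,y)$ is given by a depth-$n$ recursion of the form (1). Its values have polynomially many bits over a common denominator, so depth-first evaluation uses polynomial space. To test whether $\Delta(s)$ is at most a given number, guess a path one edge at a time while keeping its length. Since NPSPACE equals PSPACE [Savitch, 1970], binary search computes $\Delta(s)$ in polynomial space. One more depth-$n$ recursion computes $\Delta_n(s_0)$.

b), c) These parts follow the usual machine encodings [Bylander, 1994; Littman, 1997]. Take a polynomial-space machine with a clock that stops every branch after exactly $L$ steps, where $L$ is exponential in the input length. States are clocked configurations, all costs are 1, and accepting final configurations are goals.

For b), let the machine be deterministic and append $3L$ steps to every rejection. The spread is 0, and $V^*(s_0)$ is $L$ or $4L$ according to whether the machine accepts.

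For c), use an alternating machine with binary branching. Such machines capture EXPTIME [Chandra *et al.*, 1981]. Existential choices become actions and universal choices become fair coins. If the machine accepts, $V^*(s_0)=L$. Otherwise every policy meets a rejection with probability at least $2^{-L}$.

Appending one step to every rejection gives spread at most 1, and $V^*(s_0)>L$ exactly when the machine rejects. Appending instead a wait for $2L$ consecutive heads gives $V^*(s_0)\ge2^L$ in that case. The counters needed have polynomially many bits. ∎

## 6 Related Work

The division of transitions into normal and surprising ones comes from the plausibility rankings used in HDP($i$) [Bonet and Geffner, 2003]. There the ranks are fixed by the probabilities, and the search is cut off at a given total rank. Here they are drawn at random, revised between searches, and charged to the cost. Our theorems concern this new scheme and give no guarantee for HDP($i$) itself.

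FF-Replan [Yoon *et al.*, 2007], hindsight optimization [Yoon *et al.*, 2008] and reduced models [Pineda and Zilberstein, 2017] also delegate to deterministic planners. Analyses of such methods bound the loss in terms of the advantage of knowing the future [Mercier and Van Hentenryck, 2007], or of the errors of a given value function and nominal model [Hansson and Wahlberg, 2026]. More samples do not remove these terms. Dijkstra-like methods solve stochastic problems exactly under conditions that make optimal transitions decrease the value [Vladimirsky, 2008]. We need no such ordering.

Penalties for using future information are the subject of information relaxation [Brown *et al.*, 2010], where the ideal penalty is built from $V^*$. The closest horizon-independent guarantees that we know are the nested expansion of Goldberg and Chen [2018] for optimal stopping and the recursive gradient method of Cetin *et al.* [2025] for stochastic packing. Both use the special structure of those problems.

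Several ingredients are borrowed. Running an experts algorithm at every state is due to Even-Dar *et al.* [2009]. Their bounds depend on a mixing time, and those for the related natural policy gradient depend on the horizon [Agarwal *et al.*, 2021]. In our algorithm, the search's option to override a draw removes this dependence. Counting departures from a default choice goes back to limited discrepancy search [Harvey and Ginsberg, 1995]. Penalizing plans so that they do not overfit sampled scenarios appears in DESPOT [Somani *et al.*, 2013]. The link between concentration and cheap correction of outcomes behind Lemma 4 is in the spirit of [Marton, 1986].

Plan existence is PSPACE-complete in classical planning [Bylander, 1994] and EXPTIME-complete in probabilistic planning [Littman, 1997]. The new part of Theorem 4 is the upper bound, which closes this gap for approximation under bounded costs and spread.

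## 7 Summary

When single surprises have bounded effect, optimal expected costs can be approximated by a number of deterministic searches that is independent of the size and horizon of the problem. With bounded costs and repairable surprises, logarithmically many further sweeps give a near-optimal policy. With polynomially bounded costs and spread, approximation in compact models is PSPACE-complete.

The constants are large and we report no experiments. The algorithm searches the whole graph, and we have not bounded the number of states that a version driven by A* would expand. It also remains open whether bounded spread alone, without repairability, suffices for an analogue of Theorem 3.

## References

[Agarwal *et al.*, 2021] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22, 2021.

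[Bertsekas and Tsitsiklis, 1991] D. Bertsekas and J. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3), 1991.

[Bonet and Geffner, 2003] B. Bonet and H. Geffner. Faster heuristic search algorithms for planning with uncertainty and full feedback. In *Proc. IJCAI*, pages 1233–1238, 2003.

[Brown *et al.*, 2010] D. Brown, J. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4), 2010.

[Bylander, 1994] T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69, 1994.

[Cao and Fineman, 2023] N. Cao and J. Fineman. Parallel exact shortest paths in almost linear work and square root depth. In *Proc. SODA*, 2023.

[Cesa-Bianchi and Lugosi, 2006] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

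[Cetin *et al.*, 2025] S. Cetin, Y. Chen, and D. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458, 2025.

[Chandra *et al.*, 1981] A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. *Journal of the ACM*, 28(1), 1981.

[Even-Dar *et al.*, 2009] E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3), 2009.

[Goldberg and Chen, 2018] D. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[Hansson and Wahlberg, 2026] A. Hansson and B. Wahlberg. Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems. arXiv:2605.22965, 2026.

[Harvey and Ginsberg, 1995] W. Harvey and M. Ginsberg. Limited discrepancy search. In *Proc. IJCAI*, 1995.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

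[Little and Thiébaux, 2007] I. Little and S. Thiébaux. Probabilistic planning vs. replanning. In *ICAPS Workshop on the International Planning Competition*, 2007.

[Littman, 1997] M. Littman. Probabilistic propositional planning: Representations and complexity. In *Proc. AAAI*, 1997.

[Marton, 1986] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

[Mercier and Van Hentenryck, 2007] L. Mercier and P. Van Hentenryck. Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. In *Proc. IJCAI*, 2007.

[Pineda and Zilberstein, 2017] L. Pineda and S. Zilberstein. Generalizing the role of determinization in probabilistic planning. arXiv:1705.07381, 2017.

[Rozhoň *et al.*, 2023] V. Rozhoň, B. Haeupler, A. Martinsson, C. Grunau, and G. Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. In *Proc. STOC*, 2023.

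[Savitch, 1970] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2), 1970.

[Somani *et al.*, 2013] A. Somani, N. Ye, D. Hsu, and W. S. Lee. DESPOT: Online POMDP planning with regularization. In *Proc. NIPS*, 2013.

[Vladimirsky, 2008] A. Vladimirsky. Label-setting methods for multimode stochastic shortest path problems on graphs. *Mathematics of Operations Research*, 33(4), 2008.

[Yoon *et al.*, 2007] S. Yoon, A. Fern, and R. Givan. FF-Replan: A baseline for probabilistic planning. In *Proc. ICAPS*, 2007.

[Yoon *et al.*, 2008] S. Yoon, A. Fern, R. Givan, and S. Kambhampati. Probabilistic planning via determinization in hindsight. In *Proc. AAAI*, 2008.
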